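# Proper Bayes minimax estimation of linear combinations of restricted location parameters and of the ratio of normal variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate one linear combination of $k$ nonnegative location parameters from independent observations under squared error. We show that a *proper* Bayes minimax estimator exists whenever the coefficients take both signs. This holds for every $k\ge2$ and all bounded error densities with finite moments of all orders. For infinitely divisible errors without negative jumps, such as normal or gamma errors, the sign condition is also necessary. For normal errors the prior is given explicitly. We then obtain a closed-form proper Bayes minimax estimator of the ratio of two normal variances with unknown means, under the entropy loss and the quadratic loss, when the denominator has at least three and five degrees of freedom, respectively. Under the quadratic loss we also obtain a scale equivariant admissible minimax estimator, and show that the product of the variances has no proper Bayes minimax estimator.

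*AMS subject classifications:* Primary 62C20, 62C15; secondary 62C10, 62F30.

*Keywords and phrases:* admissibility, minimaxity, proper Bayes estimator, restricted parameters, variance ratio.

## 1. Introduction

Bayes solutions to minimax problems with unbounded restricted parameter spaces go back to Katz (1961) and Farrell (1964), who used the uniform prior on a half-line. Hartigan (2004) treated the uniform prior on a convex set of normal means. On unbounded sets with interior these priors are improper. A proper prior gives admissibility at once, but it is harder to reconcile with minimaxity. For an unrestricted normal mean, Strawderman (1971, 1972) showed that this is possible exactly when five or more coordinates are estimated together. The recent constructions of Bhagwat, Strawderman and George (2026) also concern those dimensions.

In this paper the estimand is a single number. Let $X_i=\mu_i+Z_i$, $i=1,\dots,k$, where the $Z_i$ are independent with known densities $f_i$, mean zero and finite variance. Write $f(z)=\prod_i f_i(z_i)$. The vector $\mu$ is restricted to $D=[0,\infty)^k$, and $\theta=a^t\mu$, $a\ne0$, is estimated under squared error. With $W=a^tZ$, the unbiased estimator $a^tX$ has constant risk $R_0=E[W^2]$.

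Kubokawa (2012, Proposition 2.1) proved that $R_0$ is the minimax risk. For nonzero coefficients, he showed that the uniform prior gives a minimax estimator only if $k=1$, or $k=2$ and $a_1a_2<0$. He asked which prior gives a minimax estimator in a general location family, and found an improper one for normal errors. Kubokawa and Strawderman (2011) extended the results on the uniform prior to sets of linear combinations. Marchand and Strawderman (2012) determined the minimax risk for other losses.

In Section 2 we show that, if the $a_i$ take both signs, there is a *probability density* on $D$ whose posterior mean is minimax. We assume only that the $f_i$ are bounded and have all moments. The role of the signs can be seen from an expansion of the kind used by Brown (1979). Let $b_i=a_iE[Z_i^2]$, and let $\partial_b$ be the derivative in the direction $b$. A slowly varying prior density $h$ lowers the risk by about $-4\,\partial_b^2\sqrt h/\sqrt h$. When the signs are mixed, lines in the direction $b$ meet $D$ in bounded segments, so $\sqrt h$ can be concave along them while $h$ is integrable. The expansion fails near the faces of $D$, and the main work is to correct the prior there. The corrections are limits of solutions of convex programs and are not in closed form.

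Section 3 proves that mixed signs are necessary for infinitely divisible errors without negative jumps. We do not settle necessity for other errors. Section 4 gives an explicit prior for normal errors.

Following Rukhin (1992), Kubokawa (2012) motivated his problem as a limit of the estimation of a ratio of variances. For that ratio, Gelfand and Dey (1988), Kubokawa (1994b, 2014) and Ghosh and Kundu (1996) improved on the best equivariant estimator by truncated or generalized Bayes estimators. To our knowledge, none of these improvements has been shown to be admissible. In Section 5 we give admissible minimax estimators of the ratio in closed form.

## 2. Proper Bayes minimaxity for coefficients of both signs

In this section the $f_i$ are bounded and have finite moments of all orders. Coordinates with $a_i=0$ can be given any independent prior, so we assume that all $a_i\ne0$.

The estimator $a^tX+g(X)$ has risk $R_0-\Delta(\mu,g)$, where
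$$\Delta(\mu,g)=-E_\mu[2Wg(X)+g(X)^2].$$
For a measure $\pi$ on $D$ of polynomial growth, let
$$m_\pi(x)=\int f(x-\mu)\,\pi(\mathrm d\mu),\qquad n_\pi(x)=-\int a^t(x-\mu)f(x-\mu)\,\pi(\mathrm d\mu).$$
The posterior mean of $\theta$ corresponds to $g_\pi=n_\pi/m_\pi$, with $0/0=0$. We write $\langle x\rangle=1+|x|$ and $d=d(\mu)=1+\min_i\mu_i$. Thus $d\le\langle\mu\rangle$ and $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$.

### 2.1. A class of priors and their risks

Let $K=\{1,\dots,k\}$ and $\alpha_0=2-2/(k+2)$, and fix $\alpha\in(\alpha_0,2)$. Each nonempty $A\subset K$ defines the subproblem of estimating $\sum_{i\in A}a_i\mu_i$ from $X_A$, whose risk difference we denote by $\Delta_A$. We consider the priors
$$\pi_A=H_A\,\mathrm d\mu_A+\sum_{\emptyset\ne B\subset A}\lambda_B\otimes\mathrm d\mu_{A\setminus B},\qquad H_A=\Big\{\sum_{i\in A}\frac1{1+\mu_i}\Big\}^{-\alpha},$$
where each $\lambda_B$ is a finite measure on $[0,\infty)^B$ with all moments finite. Put $H=H_K$, so that $k^{-\alpha}d^\alpha\le H\le d^\alpha$.

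Let $v$ be either zero or a vector with positive entries and $v^tb=0$. For $0\le\varepsilon\le1$ put $w(\mu)=(1+\varepsilon v^t\mu)^{-k-3}$, $h=wH$ and
$$\pi^\varepsilon=h\,\mathrm d\mu+w\sum_{\emptyset\ne B\subset K}\lambda_B^\varepsilon\otimes\mathrm d\mu_{K\setminus B}.\tag{2.1}$$
Here $\lambda_B^\varepsilon$ is the convolution of $\lambda_B$ with the uniform distribution on $[0,\varepsilon]^B$. In particular $\pi^0=\pi_K$. Below, $c$ and $C$ are positive constants that do not depend on $\mu$ or $\varepsilon$.

The recentred measure $\rho_{\mu,\varepsilon}(\mathrm dt)=\pi^\varepsilon(\mu+\mathrm dt)/h(\mu)$ satisfies, with $q=2k+6$,
$$\rho_{\mu,\varepsilon}(\mathrm dt)\ge c\langle t\rangle^{-q}I(t\in D)\,\mathrm dt,\qquad \int\langle t\rangle^{-q}\rho_{\mu,\varepsilon}(\mathrm dt)\le C.\tag{2.2}$$
Indeed, a shift by $t$ within $D$ changes $H$ and $w$ by factors of at most $C\langle t\rangle^2$ and $C\langle t\rangle^{k+3}$. We also have, for every $N$ and all $R\ge0$,
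$$\int f(z)f(z-t)I(|z-t|\ge R)\,\mathrm dz\le C_N(1+R)^{-N}\langle t\rangle^{-N},\tag{2.3}$$
because the integral is at most $\|f\|_\infty P(|Z|\ge R)$ and at most $2\|f\|_\infty P(|Z|\ge|t|/2)$.

Let $X$ be generated under $\mu$, draw $\mu'$ from the posterior under $\pi^\varepsilon$, and put $Z'=X-\mu'$. Then $g_{\pi^\varepsilon}(X)=-E[a^tZ'\mid X]$.

**Lemma 2.1.** *For every $\mu\in D$, we have $m_{\pi^\varepsilon}(X)>0$ almost surely. For every function $m_*\ge0$,*
$$E_\mu\Big[\min\Big\{1,\frac{m_*(X)}{m_{\pi^\varepsilon}(X)}\Big\}\Big]\le C\Big\{\frac{E_\mu[m_*(X)]}{h(\mu)}\Big\}^{1/10}.\tag{2.4}$$
*Each moment of $Z'$, and hence of $g_{\pi^\varepsilon}(X)$, is bounded uniformly in $\mu$ and $\varepsilon$.*

*Proof.* Let $F=\prod_i F_i$ be the distribution function of $Z$. By (2.2) and the Cauchy–Schwarz inequality,
$$\frac{m_{\pi^\varepsilon}(\mu+z)}{h(\mu)}\ge c\langle z\rangle^{-q}E[\langle Z\rangle^{-q}I(Z\le z)]\ge c\langle z\rangle^{-q}F(z)^2.$$
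The $F_i(Z_i)$ are independent and uniform, so $E_\mu[\{m_{\pi^\varepsilon}(X)/h(\mu)\}^{-1/5}]\le C$. Now (2.4) follows from $\min(1,y)\le y^{1/10}$ and the inequalities of Cauchy–Schwarz and Jensen.

Take for $m_*(x)$ the part of the integral $m_{\pi^\varepsilon}(x)$ over $|x-\mu'|\ge R$. Then (2.2)–(2.4) give $P_\mu(|Z'|\ge R)\le C_NR^{-N}$ for every $N$. □

**Lemma 2.2** (away from the boundary). *We have $E_\mu[g_{\pi^\varepsilon}(X)^4]\le Cd^{-4}$. There is a $d_0$, independent of $\varepsilon$, such that $\Delta(\mu,g_{\pi^\varepsilon})\ge cd^{-2}$ whenever $d\ge d_0$.*

*Proof.* By Lemma 2.1 we may assume that $d$ is large. Regard the posterior as a mixture over the summands of (2.1). Call the draw regular if it comes from $h\,\mathrm d\mu$ and $|Z|,|Z'|\le d/4$.

Since $d(\mu)\le\langle\mu'_B\rangle\langle\mu-\mu'\rangle$ and $\lambda_B$ has all moments, (2.3) shows that the other summands contribute $O(d^{-N})$ to $E_\mu[m_{\pi^\varepsilon}(X)]/h(\mu)$, for every $N$. By Lemma 2.1, irregular draws have probability $O(d^{-N})$ for every $N$. By Hölder's inequality, their effect on $g_{\pi^\varepsilon}(X)$ is $O(d^{-3})$ in $L^4$.

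On the ball of radius $d/2$ about $\mu$, the function $h$ is comparable to $h(\mu)$ and its derivatives of order $j$ are $O(h(\mu)d^{-j})$. For $|x-\mu|\le d/4$, Taylor's formula therefore gives
$$\int_{|z|\le d/4}f(z)h(x-z)\,\mathrm dz=h(x)\{1+O(d^{-2})\},$$
$$-\int_{|z|\le d/4}a^tz\,f(z)h(x-z)\,\mathrm dz=h(x)\{\gamma_1(x)+\gamma_2(x)+O(d^{-3})\},$$
where $\gamma_1=\partial_bh/h$ and $\gamma_2=-\sum_ia_iE[Z_i^3]\,\partial_i^2h/(2h)$. Expanding $\gamma_1$ and $\gamma_2$ about $\mu$, we get
$$g_{\pi^\varepsilon}(X)=\gamma_1(\mu)+\gamma_2(\mu)+Z^t\nabla\gamma_1(\mu)+O(d^{-3})\quad\text{in }L^4.$$
This proves the first assertion, and shows that $\Delta=-2\partial_b\gamma_1-\gamma_1^2+O(d^{-3})$.

Put $G=\sum_i(1+\mu_i)^{-1}$. Since $\partial_bw=0$, we have $\gamma_1=-\alpha\,\partial_bG/G$. The Cauchy–Schwarz inequality gives $(\partial_bG)^2\le G\,\partial_b^2G/2$. Hence
$$-2\partial_b\gamma_1-\gamma_1^2\ge\frac{\alpha(2-\alpha)}{G}\sum_i\frac{b_i^2}{(1+\mu_i)^3}\ge cd^{-2}.\qquad\square$$

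**Lemma 2.3** (near a face). *Let $B\ne\emptyset$ and $\varepsilon_n\to0$. Suppose that $\mu^n\in D$, $\mu_B^n\to\mu_B$, and $\mu_i^n\to\infty$ for $i\notin B$. Then $\Delta(\mu^n,g_{\pi^{\varepsilon_n}})\to\Delta_B(\mu_B,g_{\pi_B})$.*

*Proof.* Locally uniformly in $t$, we have $H(\mu^n+t)\to H_B(\mu_B+t_B)$ and $w(\mu^n+t)/w(\mu^n)\to1$. The summands of (2.1) indexed by sets not contained in $B$ vanish in the limit. So $\rho_n=\rho_{\mu^n,\varepsilon_n}$ converges vaguely to
$$\rho=\pi_B(\mu_B+\mathrm dt_B)\otimes\mathrm dt_{K\setminus B}\,/H_B(\mu_B).$$

For continuous $\phi$ with compact support, $\phi*\rho_n\to\phi*\rho$ locally in $L^1$. By (2.2) and approximation, the same holds whenever $\int|\phi(z)|\langle z\rangle^q\,\mathrm dz<\infty$. Apply this to $f(z)$ and $a^tz\,f(z)$. Since $E[Z_i]=0$ for $i\notin B$, we obtain
$$g_{\pi^{\varepsilon_n}}(\mu^n+Z)\to g_{\pi_B}(\mu_B+Z_B)$$
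in probability. The convergence holds in $L^2$ by Lemma 2.1, and the result follows from the independence of the $Z_i$. □

### 2.2. Correction of the prior near the vertex

Call $\pi_A$ *good* if $\Delta_A(\mu_A,g_{\pi_A})\ge c(1+\min_{i\in A}\mu_i)^{-2}$ on all of $[0,\infty)^A$, for some $c>0$.

**Proposition 2.1.** *Suppose that $\lambda_B$ has been chosen for all nonempty $B\ne K$ so that every such $\pi_B$ is good. Then there is a finite measure $\lambda_K$, with all moments finite, for which $\pi_K$ is good.*

We obtain $\lambda_K$ as the Lagrange multiplier of a restricted Bayes problem in the sense of Hodges and Lehmann (1952). The difficulty is to show that it decays rapidly. For this we use a weighted estimate in the spirit of Agmon (1982).

*Proof.* Let $\nu$ be $\pi_K$ with $\lambda_K=0$. Put $g_0=g_\nu$ and $\Delta_0(\mu)=\Delta(\mu,g_0)$.

Any sequence with $d\le d_0$ and $|\mu|\to\infty$ has a subsequence as in Lemma 2.3 with $B\ne K$. Along it, $\Delta_0$ has a positive limit. Together with Lemma 2.2, this gives an $M$ such that $\Delta_0\ge cd^{-2}$ for $|\mu|\ge M$.

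*Step 1: changing $g_0$ on a bounded set.* Let $g_*(x)=\kappa\sum_i\operatorname{sgn}(a_i)(\pi/2-\arctan x_i)$. Then $E_\mu[g_*^4]\le C\kappa^4d^{-4}$. Also
$$E[Z_i\{\arctan(\mu_i+Z_i)-\arctan\mu_i\}]\ge c(1+\mu_i)^{-2}.$$
Hence $\Delta(\mu,g_*)\ge cd^{-2}$ on $D$ for a small fixed $\kappa>0$.

For $\eta>0$ put
$$\zeta(x)=\min\Big\{1,\Big(1-\eta\log\frac{\langle x\rangle}{1+M}\Big)_+\Big\},\qquad g_1=\zeta g_*+(1-\zeta)g_0 .$$
We have $|\zeta(X)-\zeta(\mu)|\le\eta\langle Z\rangle^2/\langle\mu\rangle$. By Lemma 2.2, replacing $\zeta(X)$ by $\zeta(\mu)$ changes $g_1(X)$ by $O(\eta d^{-2})$ in $L^2$. Since $\Delta$ is concave in $g$, it follows that $\Delta(\mu,g_1)\ge(c-C\eta)d^{-2}$.

Fix a small $\eta$. There is then a function $s=c_0d^{-2}$, $c_0>0$, such that
$$\Delta(\mu,g_1)\ge2s\ \text{ on }D,\qquad\Delta_0\ge2s\ \text{ for }|\mu|\ge M.\tag{2.5}$$
Moreover $\int(g_1-g_0)^2m_\nu\,\mathrm dx<\infty$, because $\zeta$ has compact support and $g_0^2m_\nu$ is locally integrable by Jensen's inequality.

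*Step 2: finite convex programs.* Let $V=-W-g_0(X)$. Its moments are bounded uniformly in $\mu$, and
$$\Delta(\mu,g_0+e)=\Delta_0(\mu)+E_\mu[2Ve(X)-e(X)^2].\tag{2.6}$$
For a measure $\lambda$ with finite support, put $m=m_\nu+m_\lambda$, $r=n_\lambda-g_0m_\lambda$ and $e=r/m$. Then $g_{\nu+\lambda}=g_0+e$. Define
$$J(\lambda)=\int\frac{r^2}{m}\,\mathrm dx+\int(\Delta_0-s)\,\mathrm d\lambda .$$
As a function of the weights of $\lambda$, this is finite, convex and lower semicontinuous. From $r^2/m\ge2(g_1-g_0)r-(g_1-g_0)^2m$, (2.5) and (2.6), we get
$$J(\lambda)\ge\int s\,\mathrm d\lambda-\int(g_1-g_0)^2m_\nu\,\mathrm dx .$$

Let $\{\mu^j\}$ be dense in $D$. By the last inequality, $J$ has a minimizer $\lambda=\lambda_n$ among nonnegative measures on $\{\mu^1,\dots,\mu^n\}$. Since $J(\lambda)\le J(0)=0$, we have
$$\int s\,\mathrm d\lambda\le C,\qquad\int e^2m\,\mathrm dx\le\int(s-\Delta_0)\,\mathrm d\lambda\le C.\tag{2.7}$$
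Here and below the constants do not depend on $n$.

By monotone convergence of difference quotients, the one-sided derivatives of $J$ in the $j$th weight equal $\Delta(\mu^j,g_0+e)-s(\mu^j)$. Therefore
$$\Delta(\mu^j,g_{\nu+\lambda})\ge s(\mu^j)\ \text{ for }j\le n,\quad\text{with equality on the support of }\lambda.\tag{2.8}$$

*Step 3: $\lambda$ does not concentrate.* Fix $y\in D$, and put $L=\langle y\rangle$ and $\ell=L^{2/(k+2)}$. Let
$$u(x)=\Big(1-\frac{|x-y|}{2\ell}\Big)_+\arctan\{a^t(x-y)\}.$$
We claim that
$$-E_\mu[Vu(X)]\ge cI(|\mu-y|\le1)-C(L^2/\ell)\,s(\mu).\tag{2.9}$$

Suppose first that $\langle\mu\rangle\le6L$. Freeze the first factor of $u$ at $\mu$ and drop $g_0$ from $V$. The error is $O(1/\ell+1/d)=O(L^2s/\ell)$. The remaining term is at least $cI(|\mu-y|\le1)$, since $E[W\arctan(t+W)]$ is positive and continuous in $t$. If $\langle\mu\rangle>6L$, then $u(X)\ne0$ requires $|Z|\ge\langle\mu\rangle/2$, so the left side is $O(\langle\mu\rangle^{-2})$. This proves (2.9).

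By (2.7), $\nu+\lambda$ gives mass at most $C\langle x\rangle^2$ to the unit ball about any $x$. Hence $\int u^2m\,\mathrm dx\le CL^2\ell^k$. Integrating (2.9) against $\lambda$ and using (2.7), we obtain
$$\lambda\{|\mu-y|\le1\}\le C\frac{L^2}\ell+C\Big|\int uem\,\mathrm dx\Big|\le C\Big(\frac{L^2}\ell+L\ell^{k/2}\Big)\le C\langle y\rangle^{\alpha_0}.$$
By (2.3), $E_\mu[m_\lambda(X)]\le C\langle\mu\rangle^{\alpha_0}$. Put $Q=m_\lambda(X)/m(X)$. Then (2.4), applied to $\nu$, gives $E_\mu[Q]\le C(\langle\mu\rangle^{\alpha_0}/d^\alpha)^{1/10}$. Since $d\le\langle\mu\rangle$, it follows that
$$\langle\mu\rangle^{-2}(E_\mu[Q])^{1/2}\le C\langle\mu\rangle^{-\gamma}s(\mu),\qquad\gamma=(\alpha-\alpha_0)/20>0.\tag{2.10}$$

*Step 4: moments of $\lambda$.* Let $\mathbb E$ denote integration with respect to $\lambda(\mathrm d\mu)f(x-\mu)\,\mathrm dx$. Put $\bar V=\mathbb E[V\mid X]$, so that $e(X)=Q\bar V$. For an integer $N\ge2$, write $\langle\mu\rangle^N=\langle X\rangle^N(1+T)$, where $|T|\le N\langle Z\rangle^N/\langle X\rangle$. By (2.6), the equality in (2.8), and $0\le Q\le1$,
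$$\begin{aligned}
\int\langle\mu\rangle^N(\Delta_0-s)\,\mathrm d\lambda
&=\mathbb E\big[\langle X\rangle^N(1+T)\,Q\bar V(Q\bar V-2V)\big]\\
&\le\mathbb E\big[\langle X\rangle^NQ\{-\bar V^2+T\bar V(Q\bar V-2V)\}\big]\\
&\le\tfrac14\,\mathbb E\big[\langle X\rangle^NQ\,T^2(Q\bar V-2V)^2\big]\\
&\le C_N\,\mathbb E\big[\langle X\rangle^{N-2}Q\,(\langle Z\rangle^{4N}+V^4)\big]\\
&\le C_N\int\langle\mu\rangle^{N-\gamma}s\,\mathrm d\lambda .
\end{aligned}$$
The fourth line uses $\bar V^4\le\mathbb E[V^4\mid X]$. The last uses the Cauchy–Schwarz inequality and (2.10). All terms are finite because $\lambda$ has finite support.

Outside a ball depending only on $N$, we have $\Delta_0-s\ge s$ and $C_N\langle\mu\rangle^{-\gamma}\le1/2$. Inside it, the mass of $\lambda$ is bounded by (2.7). Thus every moment of $\lambda_n$, including its total mass, is bounded uniformly in $n$.

*Step 5: the limit.* A subsequence of $\lambda_n$ converges weakly to a finite measure $\lambda_K$ with all moments finite. As in Lemma 2.3, $m_{\lambda_n}$ and $n_{\lambda_n}$ converge locally in $L^1$. Along a further subsequence, $g_{\nu+\lambda_n}\to g_{\pi_K}$ almost everywhere on $\{m_\nu>0\}$.

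Fatou's lemma, applied to the risks, and (2.8) give $\Delta(\mu^j,g_{\pi_K})\ge s(\mu^j)$ for all $j$. Lemma 2.3 with $B=K$ and $\varepsilon_n=0$ shows that $\Delta(\cdot,g_{\pi_K})$ is continuous. Hence the inequality holds on $D$. □

### 2.3. Construction of the proper prior

**Theorem 2.1** (proper Bayes minimaxity). *Assume that $f_1,\dots,f_k$ are bounded and have finite moments of all orders, and that $a$ has a positive and a negative entry. Then there is a strictly positive probability density on $D$ whose Bayes estimator of $\theta$ has risk less than $R_0$ at every $\mu\in D$. This estimator is minimax and admissible.*

*Proof.* Apply Proposition 2.1 to the subproblems $A\subset K$ in order of increasing size. For singletons its hypothesis is empty. The same $\alpha$ serves throughout, since $\alpha_0$ increases with the dimension. We obtain measures $\lambda_B$ for which every $\pi_A$ is good.

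Since $b$ has entries of both signs, we can choose $v$ with positive entries and $v^tb=0$. For $\varepsilon>0$, the measure $\pi^\varepsilon$ is then finite and has a strictly positive density.

Suppose that there are $\varepsilon_n\downarrow0$ and $\mu^n\in D$ with $\Delta(\mu^n,g_{\pi^{\varepsilon_n}})\le0$. By Lemma 2.2, $d(\mu^n)<d_0$. A subsequence therefore satisfies the conditions of Lemma 2.3 for some $B\ne\emptyset$. This gives $\Delta_B(\mu_B,g_{\pi_B})\le0$, which is impossible because $\pi_B$ is good. So, for small $\varepsilon>0$, the normalized $\pi^\varepsilon$ has the required property.

The Bayes risk is finite, and the Bayes estimator is unique almost everywhere on $\{m_{\pi^\varepsilon}>0\}$. That set has probability one under every $\mu$, so the estimator is admissible. □

Since the prior has a density, the theorem also holds when the parameter space is the open orthant.

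## 3. Can the coefficients have the same sign?

Suppose that each $Z_i$ is infinitely divisible without negative jumps, that is,
$$\log E[e^{\mathrm i\xi Z_i}]=-\frac{\sigma_i^2\xi^2}2+\int_0^\infty(e^{\mathrm i\xi y}-1-\mathrm i\xi y)\,\Pi_i(\mathrm dy),\qquad\int_0^\infty y^2\,\Pi_i(\mathrm dy)<\infty.\tag{3.1}$$
Examples are the normal and the centred gamma, inverse Gaussian and lognormal distributions. We adapt the differential inequality method of Hodges and Lehmann (1951).

**Theorem 3.1** (necessity of mixed signs). *If the errors have densities and satisfy (3.1), and the nonzero $a_i$ have the same sign, then no proper Bayes estimator of $\theta$ is minimax.*

*Proof.* We may assume that all $a_i\ge0$. Differentiating (3.1) gives $E[We^{\mathrm i\xi^tZ}]=\Psi(\xi)E[e^{\mathrm i\xi^tZ}]$, where
$$\Psi(\xi)=\sum_ia_i\Big\{\mathrm i\sigma_i^2\xi_i+\int_0^\infty(e^{\mathrm i\xi_iy}-1)\,y\,\Pi_i(\mathrm dy)\Big\}.$$
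This is the characteristic exponent of a Lévy process $Y_t$ with nondecreasing coordinates. Take it independent of $Z$. Comparing Fourier transforms, we find that for bounded measurable $g$,
$$E[g(\mu+Y_t+Z)]-E[g(\mu+Z)]=\int_0^tE[Wg(\mu+Y_u+Z)]\,\mathrm du.\tag{3.2}$$

Let $a^tX+g(X)$ be minimax. Then $E_\mu[g^2]\le-2E_\mu[Wg]$, and so $E_\mu[g^2]\le4R_0$ on $D$. Since $\mu+Y_t$ stays in $D$, (3.2) extends to this $g$ by truncation. The bounded function $y(t)=E[g(\mu+Y_t+Z)]$ satisfies, almost everywhere,
$$2y'(t)\le-E[g(\mu+Y_t+Z)^2]\le-y(t)^2.$$
If $y$ were ever negative, it would tend to $-\infty$. Hence $y\ge0$, and
$$E_\mu[g(X)]\ge\frac12\int_0^\infty E[g(\mu+Y_t+Z)^2]\,\mathrm dt.\tag{3.3}$$

Suppose that the estimator is Bayes against a probability measure $\pi$. Then $g(X)=-E[W\mid X]$ under the joint law, so $\int E_\mu[g(X)]\,\pi(\mathrm d\mu)=0$. Thus the right side of (3.3) vanishes for $\pi$-almost every $\mu$. As $t\to0$, the law of $Y_t+Z$ tends to that of $Z$ in total variation. It follows that $E[W\mid X]=0$. This contradicts $E[W\arctan(\theta+W)]>0$. □

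## 4. An explicit prior in normal distributions

Let $X_i\sim\mathcal N(\mu_i,1)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We begin with one coordinate. Put $t=1/20$, and let $\pi_0$ have density $1+t\xi$ on $(0,\infty)$ and an atom of mass $2t$ at zero. Its posterior mean is
$$\delta(x)=x+g(x),\qquad g=m'/m,\qquad m(x)=(1+tx)\Phi(x)+3t\varphi(x).$$
The useful property of $\delta$ is that it beats $X$ slightly outside the half-line as well.

**Lemma 4.1.** *We have $g>0$, and $R(\mu)=E_\mu[(\delta(X)-\mu)^2]<1$ for all $\mu\ge-1/100$.*

*Proof.* We have $m'=t\Phi+(1-2tx)\varphi$ and $m''=(2tx^2-x-t)\varphi$. Clearly $m'>0$ for $x\le10$, and $m'>1/25$ for $x\ge10$. Stein's identity gives
$$R(\mu)-1=E_\mu[U]=E_\mu[T]-\mu E_\mu[g],\qquad U=g\Big(\frac{2m''}{m'}-g\Big),\quad T=\frac{m''+xm'}m.\tag{4.1}$$
The second form is of the type used by Hartigan (2004).

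Let $r=\varphi/\Phi$ and $\kappa=x+r$. The function $r$ is convex, and $-r'=r\kappa\in(0,1)$ (Sampford, 1953). Hence
$$T=\frac{t\kappa-2tr}{1+t\kappa+2tr}$$
is increasing, and $T\le t\kappa-2tr+2t^2r(\kappa+2r)$. We have $E_0[\kappa]=E_0[r]\ge r(0)>0.79$. By Stein's identity, $E_0[r^2]=2E_0[r\kappa]<2$. Therefore
$$R(0)-1=E_0[T]<-0.79t+10t^2<-0.014.$$
For $-1/100\le\mu\le0$, monotonicity of $\delta$ gives $E_\mu[g]\le E_0[\delta]+0.01\le1.01$. So (4.1) yields $R(\mu)-1<-0.014+0.0101<0$.

For $\mu>0$ it suffices, by the monotone likelihood ratio property and $E_0[U]<0$, to show that $U$ changes sign at most once, from positive to negative. On $[0,10]$ we have $m''<0$. For $x\ge10$ we have $2mm''\le2x^3\varphi(x)<m'^2$. Thus $U<0$ on $[0,\infty)$.

For $x=-y\le0$, put $M(y)=\Phi(-y)/\varphi(y)$. Then $0<M<2$, $-1\le M'<0$, and
$$\frac{m''}{m'}=y-t\,\frac{1+yM}{1+2ty+tM}.$$
The denominator is increasing and exceeds one, so the derivative in $y$ is at least $1-2t>1/2$. The derivative of $g$ in $y$ is at most one, since $\delta$ is increasing in $x$. Hence $2m''/m'-g$ increases in $y$, as required. □

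Now write $a=a_+-a_-$ with nonzero positive and negative parts. Put $c_1=|a_+|$, $c_2=|a_-|$, $Y_1=a_+^tX/c_1$ and $Y_2=a_-^tX/c_2$. As in Kubokawa (2012), we support the prior on the cone of points $\mu=\xi_1a_+/c_1+\xi_2a_-/c_2$. We take $\xi_1,\xi_2$ independent, with distributions proportional to $e^{-\varepsilon_i\xi}\pi_0(\mathrm d\xi)$. The Bayes estimator is
$$\hat\theta^B=c_1\delta(Y_1-\varepsilon_1)-c_2\delta(Y_2-\varepsilon_2).$$

**Proposition 4.1.** *If $0<\varepsilon_i\le1/100$ and $c_1\varepsilon_1=c_2\varepsilon_2$, then the proper Bayes estimator $\hat\theta^B$ is minimax.*

*Proof.* The variables $Y_i-\varepsilon_i$ are independent $\mathcal N(\theta_i,1)$ with $\theta_i\ge-1/100$. The two shifts cancel, so $\theta=c_1\theta_1-c_2\theta_2$. By Lemma 4.1, the risk is
$$c_1^2R(\theta_1)+c_2^2R(\theta_2)-2c_1c_2E_{\theta_1}[g]E_{\theta_2}[g]<c_1^2+c_2^2=R_0.\qquad\square$$

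## 5. Admissible and minimax estimation of the ratio of variances

The cancellation in Proposition 4.1 has an exact multiplicative counterpart. The notation of this section is independent of the preceding ones.

For $i=1,2$, let $X_i\sim\mathcal N_{p_i}(\mu_i,\sigma_i^2I)$ and $S_i\sim\sigma_i^2\chi^2_{n_i}$ be independent, with $p_i,n_i\ge1$ and all parameters unknown and unrestricted. We estimate $\rho=\sigma_2^2/\sigma_1^2$ under a loss $L(\hat\rho/\rho)$ of one of two kinds:

- the entropy loss $L(u)=u-\log u-1$, with $n_1\ge3$, for which we set $(j_1,j_2)=(-1,0)$;
- the quadratic loss $L(u)=(u-1)^2$, with $n_1\ge5$, for which we set $(j_1,j_2)=(-2,1)$.

The conditions on $n_1$ say only that $S_2/S_1$ has finite risk. Put $b_i=n_i/2+j_i$ and $q_i=p_i/2$. The best equivariant estimator is $\hat\rho_0=b_1S_2/(b_2S_1)$. It has constant risk and is minimax (Kiefer, 1957).

### 5.1. The Bayes estimator

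Choose constants such that
$$0<\tau\le\min_{i=1,2}\frac{q_i}{2(2b_i+1)(q_i+b_i)},\qquad\varepsilon_i=\tau b_i,\qquad0\le\alpha_i\le\varepsilon_i,\qquad\gamma_i\ge0.\tag{5.1}$$
Then $\tau<1/2$ and $\varepsilon_i<1/4$. The two populations receive independent priors, which we describe without the index $i$.

Let $\xi>0$ and $\lambda\in(0,1]$ be independent. The density of $\xi$ is proportional to $\xi^{\alpha-1}e^{-\gamma\xi/2}$. The law of $\lambda$ is proportional to $\lambda^{\varepsilon-1}\mathrm d\lambda$ plus an atom of mass $1/(b-\varepsilon)$ at one. Set
$$\eta=\sigma^{-2}=\xi/\lambda,\qquad\mu\mid\xi,\lambda\sim\mathcal N_p(0,(1-\lambda)\xi^{-1}I).$$
The prior is proper when $\alpha,\gamma>0$. Without the atom, and with $\alpha=\gamma=\varepsilon=0$, it is the prior of Brewster and Zidek (1974).

Let $I_x(A,B)$ be the beta distribution function, and define
$$h_{A,B}(x)=x^A(1-x)^B\Big/\int_0^xt^{A-1}(1-t)^{B-1}\,\mathrm dt.$$
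With $(A)_l$ the rising factorial, we have the standard identities
$$I_x(A,B+1)=I_x(A,B)\Big\{1+\frac{h_{A,B}(x)}B\Big\},\qquad\frac1{h_{A,B}(x)}=\sum_{l\ge0}\frac{(A+B)_l}{(A)_{l+1}}x^l.\tag{5.2}$$
In particular, $h_{A,B}$ decreases from $A$ to $0$. From now on,
$$A=q+\alpha+\varepsilon,\qquad B=b-\varepsilon+1,\qquad x=\frac{|X|^2+\gamma}{|X|^2+\gamma+S}.$$

Given $(\xi,\lambda)$, the likelihood is proportional to $\xi^qe^{-\xi|X|^2/2}\eta^{n/2}e^{-\eta S/2}$. Put $\beta=n/2+l-\varepsilon$ and $T=|X|^2+\gamma$. Up to factors free of $l$, the posterior mean of $\eta^l$ is, for $\beta>0$,
$$\iint_{\xi<\eta}\xi^{A-1}\eta^{\beta-1}e^{-(\xi T+\eta S)/2}\,\mathrm d\xi\,\mathrm d\eta+\frac1{b-\varepsilon}\int_0^\infty\xi^{A+\beta-1}e^{-\xi(T+S)/2}\,\mathrm d\xi$$
$$\propto\ \Gamma(\beta)\Big(\frac2S\Big)^\beta I_x(A,\beta)\Big\{1+\frac{h_{A,\beta}(x)}{b-\varepsilon}\Big\}.$$
By (5.2), the ratio of the posterior means of $\eta^{j+1}$ and $\eta^j$ is $2\{b-\varepsilon+h_{A,B}(x)\}/S$.

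In terms of posterior expectations, the Bayes estimator is $1/E[\rho^{-1}]$ for the entropy loss and $E[\rho^{-1}]/E[\rho^{-2}]$ for the quadratic loss. In both cases it equals
$$\hat\rho^B=\frac{S_2}{S_1}\cdot\frac{(1-\tau)b_1+h_{A_1,B_1}(x_1)}{(1-\tau)b_2+h_{A_2,B_2}(x_2)}.\tag{5.3}$$

### 5.2. Minimaxity and admissibility

The factor $1-\tau$ cancels from (5.3) if we write $H=h_{A,B}/(1-\tau)$. With $V=S/(2\sigma^2)$, we have
$$\hat\rho^B/\rho=U_1U_2,\qquad U_1=\frac{b_1+H_1(x_1)}{V_1},\qquad U_2=\frac{V_2}{b_2+H_2(x_2)}.$$
Let $U_i^0$ be $U_i$ with $H_i$ replaced by zero, so that $\hat\rho_0/\rho=U_1^0U_2^0$.

**Lemma 5.1.** *Under (5.1), $E[L(U_i)]<E[L(U_i^0)]$ for $i=1,2$ and all parameter values.*

*Proof.* We omit $i$ and use the integral expression of the risk difference due to Kubokawa (1994a). As a function of $z=(b+H)/V$, the loss has derivative a positive multiple of $z^{-j-2}(z-1)$ in all four cases.

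Let $F$ be the distribution function of $(|X|^2+\gamma)/(2\sigma^2)$, and put $w=y/(1-y)$. Let $\tilde E$ denote expectation when $V$ has the gamma distribution of shape $b$ instead of $n/2$. Integrating the derivative of the loss along $H(y)$, $x<y<1$, shows that $E[L(U^0)]-E[L(U)]$ is a positive multiple of
$$\int_0^1\{-H'(y)\}\{b+H(y)\}^{-j-2}\,\tilde E[\{V-b-H(y)\}F(wV)]\,\mathrm dy.\tag{5.4}$$

*Step 1: reduction to the central case.* Let $F_0$ be the gamma distribution function of shape $q$. The ratio $F/F_0$ is nondecreasing. For $\gamma=0$ this follows from the monotone likelihood ratio property of the noncentral chi-square family. A shift to the right preserves it, because $F_0$ is log-concave. By the covariance inequality for monotone functions, the expectation in (5.4) is at least $\omega(y)G(y)$, where
$$\omega(y)=\frac{\tilde E[F(wV)]}{\tilde E[F_0(wV)]},\qquad G(y)=\tilde E[\{V-b-H(y)\}F_0(wV)]=I_y(q,b)\{h_{q,b}(y)-H(y)\}.$$
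The last equality uses (5.2). The function $\omega$ is the mean of $F/F_0$ under the density proportional to $u^{b-1}F_0(u)e^{-u/w}$. Hence it is positive and nondecreasing. So is $\omega(b+H)^{-j-2}$, since $j\ge-2$.

It therefore suffices to show that $G$ is negative near zero, changes sign at most once, and satisfies $\int_0^1(-H')G\,\mathrm dy>0$.

*Step 2: the sign of $G$.* The function $G$ has the sign of $1/H-1/h_{q,b}$. Let $r_l$ be the ratio of the coefficients of $y^l$ in $1/H$ and $1/h_{q,b}$. By (5.2), $r_0=(1-\tau)q/A<1$, and $r_{l+1}>r_l$ exactly when
$$(1+\alpha)(q+1+l)>(\alpha+\varepsilon)(q+b+l).$$
Since $\varepsilon<1$, this inequality persists once it holds. So the coefficients of $1/H-1/h_{q,b}$ start negative and change sign at most once. The same is then true of $G$.

*Step 3: the integral.* Write $h=h_{A,B}$ and $N=q+b$. In this step $E$ stands for $\tilde E$ with $F=F_0$. Then $x$ has the beta$(q,b)$ distribution, and $E[V-b\mid x]=q-Nx$. Hence
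$$2\int_0^1(-H')G\,\mathrm dy=E[2(V-b)H-H^2]=(1-\tau)^{-2}E[2(1-\tau)(q-Nx)h-h^2].$$
The function $h$ satisfies $x(1-x)h'=h\{A-(A+B)x-h\}$. Integration by parts gives $E[x(1-x)h']=-E[(q-Nx)h]$. Eliminating $E[h^2]$, we find that the last expectation in the display equals
$$E[h]\,\{(1+\alpha)\bar x-\alpha-\varepsilon-2\tau(q-N\bar x)\},\qquad\bar x=E[xh]/E[h].$$

Since $B\ge1$, the function $h(x)/(1-x)^B=1/\int_0^1u^{A-1}(1-ux)^{B-1}\,\mathrm du$ is nondecreasing. Thus $\bar x\ge q/(q+b+B)>x_*$, where $x_*=q/(q+2b+1)$. Using $q-Nx_*=(b+1)x_*$ and (5.1), we see that the expression in braces exceeds
$$x_*-2\tau b-2\tau(b+1)x_*=\frac{q-2\tau(2b+1)(q+b)}{q+2b+1}\ge0.\qquad\square$$

**Theorem 5.1** (proper Bayes minimaxity for the variance ratio). *Consider the entropy loss with $n_1\ge3$ or the quadratic loss with $n_1\ge5$. Under (5.1), the estimator (5.3) has strictly smaller risk than $\hat\rho_0$ at every parameter value, and hence is minimax. If all $\alpha_i$ and $\gamma_i$ are positive, it is proper Bayes and admissible.*

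*Proof.* We combine the two factors as in the double shrinkage arguments of Kubokawa (1994b, 2014). Put $e_i=E[U_i]$ and $e_i^0=E[U_i^0]$. Since $H_i\ge0$, we have $(e_1-e_1^0)(e_2-e_2^0)\le0$.

For the entropy loss, $e_i^0=1$, and the risk equals
$$E[L(U_1)]+E[L(U_2)]+(e_1-1)(e_2-1).$$
By Lemma 5.1 this is less than $E[L(U_1^0)]+E[L(U_2^0)]$, the risk of $\hat\rho_0$.

For the quadratic loss, $E[(U_i^0)^2]=e_i^0$, so Lemma 5.1 gives $E[U_i^2]<2e_i-e_i^0$. The risk is therefore less than
$$1+(2e_1-e_1^0)(2e_2-e_2^0)-2e_1e_2=1-e_1^0e_2^0+2(e_1-e_1^0)(e_2-e_2^0).$$
This is at most $1-e_1^0e_2^0$, the risk of $\hat\rho_0$.

When the prior is proper, the Bayes risk is finite and the Bayes estimator is unique almost everywhere. It is therefore admissible. □

### 5.3. An equivariant estimator, and the product of variances

The constants $\gamma_i$ carry units of measurement. Under the quadratic loss they can be removed without losing admissibility. The proof uses the two-dimensional cutoff argument of James and Stein (1961).

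**Proposition 5.1.** *Under the quadratic loss with $n_1\ge5$, the scale equivariant estimator given by (5.1) and (5.3) with all $\alpha_i=\gamma_i=0$ is minimax and admissible.*

*Proof.* Minimaxity is part of Theorem 5.1. Now $s=(\log\xi_1,\log\xi_2)$ has Lebesgue measure as its prior, while the $\lambda_i$ have proper priors. Let $P$ be the joint $\sigma$-finite law of parameters and data. Put $U=\hat\rho^B/\rho$ and $Z_i=\log(\xi_iS_i)=\log(2\lambda_iV_i)$.

The vector $s-Z$ is observable, the law of $(U,Z)$ given $s$ does not depend on $s$, and $U(U-1)$ has posterior mean zero. We have $U\le CV_2/V_1$, and $\lambda_i$ has negative moments of small order. Hence $E[e^{\kappa_0|Z|}(U-1)^2]<\infty$ for some $\kappa_0>0$.

Suppose that $\hat\rho^B(1+G)$ is at least as good as $\hat\rho^B$, where $G$ is a statistic. Then $E[U^2G^2]\le-2E[U(U-1)G]$ at every parameter value, and both sides are bounded. Let $\phi(s)=(1+|s|)^{-\kappa}e^{-\kappa'|s|}$ with $0<\kappa'\le\kappa\le\kappa_0/8$. Integrating against $\phi^2$, and subtracting a term of posterior mean zero, gives
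$$\int\phi(s)^2U^2G^2\,\mathrm dP\le-2\int\{\phi(s)^2-\phi(s-Z)^2\}U(U-1)G\,\mathrm dP .$$
We have $\phi(s-z)\le e^{2\kappa|z|}\phi(s)$ and $\int\{\phi(s)-\phi(s-z)\}^2\,\mathrm ds\le|z|^2\|\nabla\phi\|_2^2$. The Cauchy–Schwarz inequality then yields
$$\int\phi(s)^2U^2G^2\,\mathrm dP\le16\,\|\nabla\phi\|_2^2\,E[|Z|^2e^{4\kappa|Z|}(U-1)^2].$$
Since $\limsup_{\kappa'\to0}\|\nabla\phi\|_2^2\le2\pi\kappa$, letting $\kappa'\to0$ and then $\kappa\to0$ shows that $G=0$ almost everywhere. □

As in Section 3, the opposite signs of the exponents in $\rho$ are essential.

**Proposition 5.2.** *Under the quadratic loss $L(\delta/(\sigma_1^2\sigma_2^2))$, no proper Bayes estimator $\delta$ of $\sigma_1^2\sigma_2^2$ is minimax.*

*Proof.* Let $\delta_0=\prod_iS_i/(n_i+2)$, $U^0=\delta_0/(\sigma_1^2\sigma_2^2)$ and $r=E[U^0]=E[(U^0)^2]$. The risk of $\delta_0$ is $1-r$. Let $\delta_0G$ be minimax, and put $U=U^0G$. The function $\beta=E[(U^0)^2G]/r$ of the parameters is bounded. Let $\beta^*$ be its supremum.

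Now $\beta$ is the mean of $G$ when the degrees of freedom are $n_i+4$, and $E[U]/r$ is its mean when they are $n_i+2$. Every distribution of the latter model is a mixture of distributions of the former. Indeed, $\chi^2_{n+2}$ is distributed as $Y\chi^2_{n+4}$ with an independent beta variable $Y$, and $\mathcal N_p(\mu,\sigma^2I)$ is a location mixture of normal distributions with covariance $Y\sigma^2I$. Hence $E[U]\le r\beta^*$, and minimaxity gives
$$r\beta^2\le E[U^2]\le2E[U]-r\le r(2\beta^*-1).$$
It follows that $\beta^*=1$, so $E[U]\le r$ everywhere.

If the estimator is Bayes against a probability measure $\pi$, then $\int E[U(U-1)]\,\mathrm d\pi=0$. Its Bayes risk is thus $1-\int E[U]\,\mathrm d\pi\ge1-r$. But modifying the second factor of $\delta_0$ as in Lemma 5.1, whose proof involves only that population, gives risk less than $1-r$ everywhere. This is a contradiction. □
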